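# A short proof of the optimal rates for regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Caponnetto's risk bound for general regularization methods in semi-supervised kernel regression. The bound assumes bounded outputs, a bounded kernel, a source exponent $r>0$ and an effective-dimension exponent $s\in(0,1]$ with $r+s\ge\frac12$, and a method of qualification at least $r$. One argument covers every $r$. It consists of one deviation estimate, used twice, and one scalar inequality, applied entry by entry to a Hilbert–Schmidt operator. Beyond basic Hilbert space theory, only Bernstein's inequality is quoted. The constants are smaller than the original ones, and unlabelled examples are required only for $r<\frac12$, in the number originally required for regularized least squares.

## 1. Introduction

We work in the semi-supervised framework of Caponnetto [5]. Let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. The data are $m$ labelled examples $(x_i,y_i)$ with law $\rho$, followed by unlabelled examples $x_{m+1},\dots,x_{\tilde m}$ with law $\rho_X$, all independent. The case $\tilde m=m$ is ordinary supervised learning.

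Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a bounded Mercer kernel $K$, and put $\kappa=\sup_xK(x,x)$. The norm of $L^2(X,\rho_X)$ is written $\|\cdot\|_\rho$. An unmarked norm is the norm of $\mathcal H$ or the operator norm. Define

$$
T=\mathbb E\big[K_x\langle K_x,\cdot\rangle\big],\qquad g=\mathbb E[yK_x],\qquad
\hat T=\frac1{\tilde m}\sum_{i=1}^{\tilde m}K_{x_i}\langle K_{x_i},\cdot\rangle,\qquad
\hat g=\frac1m\sum_{i=1}^my_iK_{x_i}.
$$

The operators $T$ and $\hat T$ are positive with trace at most $\kappa$, so their spectra lie in $[0,\kappa]$.

A regularization method is a family of functions $G_\lambda:[0,\kappa]\to\mathbb R$, indexed by $\lambda\in(0,\kappa]$. It produces the estimator

$$
\hat f_\lambda=G_\lambda(\hat T)\,\hat g. \tag{1}
$$

Write $R_\lambda(\sigma)=1-\sigma G_\lambda(\sigma)$. The method enters the bounds only through

$$
A=\sup_{\lambda,\sigma}\,(\sigma+\lambda)|G_\lambda(\sigma)|,\qquad
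B_r=\sup_{t\in[0,r]}\ \sup_{\lambda,\sigma}\,|R_\lambda(\sigma)|\,\sigma^t\lambda^{-t}, \tag{2}
$$

where $\lambda\in(0,\kappa]$, $\sigma\in[0,\kappa]$ and $0^0=1$. It has *qualification at least $r$* if $B_r<\infty$.

The function to be estimated is $f_{\mathcal H}$, the orthogonal projection in $L^2(X,\rho_X)$ of $f_\rho(x)=\mathbb E[y\mid x]$ onto the closure of $\mathcal H$. Let $L_K$ be the integral operator of $K$ on $L^2(X,\rho_X)$, let $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$ be the effective dimension, and put $\dot\lambda=\lambda/\kappa$. For $r>0$ and $s\in(0,1]$, the measure $\rho$ is described by

$$
C_r=\kappa^r\|L_K^{-r}f_{\mathcal H}\|_\rho,\qquad
D_s=1\vee\sup_{\dot\lambda\in(0,1]}\sqrt{\mathcal N(\lambda)\,\dot\lambda^{s}}, \tag{3}
$$

with $C_r=\infty$ if $f_{\mathcal H}\notin\operatorname{Im}L_K^r$.

Given $\delta\in(0,1)$, all our results assume

$$
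C_r,D_s<\infty,\qquad
\dot\lambda=\left(\frac{4D_s\log\frac6\delta}{\sqrt m}\right)^{\frac2{2r+s}}\le1,\qquad
\tilde m\ge m\,\dot\lambda^{-|1-2r|_+}, \tag{4}
$$

where $|x|_+=x\vee0$.

Section 2 states the bound for regularized least squares (RLS). Section 3 states the main result, Theorem 2, which contains Theorem 2 of [5], and compares its proof with earlier ones. Section 4 contains the probabilistic estimate and the proof for RLS. Section 5 contains the perturbation estimate and the proof of Theorem 2, which does not rely on the RLS bound.

## 2. Risk bounds for RLS

The RLS estimator $\hat f^{\,\rm ls}_\lambda$ is (1) with $G_\lambda(\sigma)=(\sigma+\lambda)^{-1}$.

**Theorem 1.** *Let $r,s\in(0,1]$ with $r+s\ge\frac12$, let $\delta\in(0,1)$, and assume (4). With probability greater than $1-\delta$,*

$$
\|\hat f^{\,\rm ls}_\lambda-f_{\mathcal H}\|_\rho\le\frac{M+3C_r}{2}\left(\frac{4D_s\log\frac6\delta}{\sqrt m}\right)^{\frac{2r}{2r+s}}.
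$$

Theorem 1 of [5] is this bound with the constant $4(M+C_r)$, under the stronger requirement $\lambda\le\|T\|$ in place of $\lambda\le\kappa$. For the minimax optimality of the rate $m^{-r/(2r+s)}$ we refer to [5, 6]. Only upper bounds are proved here.

It is asked in [5] whether RLS achieves the same rate when $r+s<\frac12$. Our proof shows that it does at each fixed confidence level, with a worse dependence on $\delta$.

**Corollary 1.** *Theorem 1 holds without the condition $r+s\ge\frac12$ if $M$ is replaced by $M/\sqrt\delta$ in the bound.*

## 3. Risk bounds for general regularization methods

**Theorem 2.** *Let $r>0$ and $s\in(0,1]$ with $r+s\ge\frac12$, let $\delta\in(0,1)$, and assume (4). Suppose that $A$ and $B_r$ are finite. With probability greater than $1-\delta$,*

$$
\|\hat f_\lambda-f_{\mathcal H}\|_\rho\le E'_r\left(\frac{4D_s\log\frac6\delta}{\sqrt m}\right)^{\frac{2r}{2r+s}},
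\qquad
E'_r=C_r\big(2A+(3+r)B_r+1\big)+\tfrac12MA .
$$

Theorem 2 of [5] has the same estimator, range of $(r,s)$, choice of $\lambda$ and rate. The two statements differ as follows.

| | Theorem 2 of [5] | Theorem 2 above |
|---|---|---|
| Range of $\lambda$ | $\lambda\le\lVert T\rVert$ | $\lambda\le\kappa$ |
| Lower bound on $\tilde m$ | $4\vee m\dot\lambda^{-\lvert 2-2r-s\rvert_+}$ | $m\dot\lambda^{-\lvert 1-2r\rvert_+}$ |
| Probability | $1-3\delta$ | $1-\delta$ |
| Constant | $C_r(30A+2(3+r)B_r+1)+9MA$ | $C_r(2A+(3+r)B_r+1)+\frac12MA$ |

Since $\|T\|\le\kappa$ and $2-2r-s\ge1-2r$, the theorem of [5] follows in full. Its $s$-independent corollaries are the case $s=1$ of Theorems 1 and 2, because $\lambda\mathcal N(\lambda)\le\operatorname{Tr}T\le\kappa$ gives $D_1=1$.

The proof in [5] (see also the later paper [7]) reduces a general method to two RLS problems, one of them on an artificial sample. It then estimates $\|T-\hat T\|$ separately. The residual term is treated by different expansions for $r\le\frac12$ and $r>\frac12$, using quoted perturbation inequalities for fractional and integer powers of operators.

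Later work obtained the rate without unlabelled data, for $r\ge\frac12$ in [4, 10, 11] and for $2r+s>1$ in [13]. The result of [13] assumes qualification at least $1$ and has the confidence factor $\log^2\frac6\delta$. Smaller $r$ is reached in [15] under an embedding hypothesis. These results do not contain Theorem 2, and Theorem 2 does not contain their supervised bounds for $r<\frac12$. The usual treatment of the residual in this literature again has cases: the Cordes inequality for small exponents, and a perturbation bound for operator powers, with its own deviation estimate, for large ones (see for instance [4, 8]). For the conjugate gradient method, which is not of the form (1), the condition on $\tilde m$ in (4) appears in [3].

The simplification here is Proposition 4. It controls the perturbation of the function $(\sigma\vee\lambda)^{r-1/2}$, for either sign of the exponent, through the weighted quantity $\|(T+\lambda)^{-1/2}(T-\hat T)\|_{\rm HS}$. The same quantity controls every other occurrence of $T-\hat T$. So the proof needs no case distinction, auxiliary sample, operator monotonicity or Cordes inequality.

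Several ingredients are borrowed. The weighted quantity is familiar, for example from [11]. The splitting into a noise term, an empirical residual and a perturbation term is standard [1, 13]. Our comparison function is a continuous variant of the truncated function of [5]. The computation in two eigenbases is the classical proof that Lipschitz functions are Lipschitz in Hilbert–Schmidt norm [2, 12], a fact applied to Lipschitz filters in [9]. What we add is the weighted form of that computation and the observation that it suffices for the whole theorem.

Corollary 1 also extends to general methods.

**Corollary 2.** *Theorem 2 holds without the condition $r+s\ge\frac12$ if $M$ is replaced by $M/\sqrt\delta$ in $E'_r$.*

## 4. Proof of Theorem 1

Replace $K$ by $K/\kappa$, $\lambda$ by $\dot\lambda$, and $G_\lambda(\sigma)$ by $\kappa G_\lambda(\kappa\sigma)$. This divides $T,\hat T,L_K,g,\hat g$ by $\kappa$ and leaves the estimator and $A,B_r,C_r,D_s$ unchanged. We may therefore assume from now on that $\kappa=1$ and $\lambda=\dot\lambda\le1$. The rate in both theorems is then $\lambda^r$.

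We use the notation

$$
V=(T+\lambda)^{1/2},\qquad W=(\hat T+\lambda)^{1/2},\qquad \bar r=r\vee\tfrac12,\qquad \psi(\sigma)=(\sigma\vee\lambda)^{r-1/2}.
$$

Since $\psi$ is monotone,

$$
0<\psi(\sigma)\le1\vee\lambda^{r-1/2}=\lambda^{r-\bar r}\qquad(0\le\sigma\le1). \tag{5}
$$

The first proposition is the standard transfer of the problem to $\mathcal H$.

**Proposition 1.** *If $C_r<\infty$, there is $v\in\mathcal H$ with $\|v\|\le C_r$ such that $g=T^{r+1/2}v$ and, for all $f\in\mathcal H$,*

$$
\|f-f_{\mathcal H}\|_\rho=\|T^{1/2}f-T^rv\|,\qquad \|f\|_\rho=\|T^{1/2}f\|\le\|Vf\|.
$$

*Proof.* Let $J:\mathcal H\to L^2(X,\rho_X)$ be the natural map, so that $T=J^*J$ and $L_K=JJ^*$. In the polar decomposition $J=UT^{1/2}$, the partial isometry $U$ is isometric on $(\ker T)^\perp$, and $L_K^r=UT^rU^*$. Put $v=U^*L_K^{-r}f_{\mathcal H}$. Then $\|v\|\le C_r$ and $f_{\mathcal H}=UT^rv$. The norm identities follow because $T^{1/2}f$ and $T^rv$ lie in $(\ker T)^\perp$. Finally $f_\rho-f_{\mathcal H}\perp\operatorname{Im}J$, so $g=J^*f_\rho=J^*f_{\mathcal H}=T^{r+1/2}v$. ∎

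Next we quote Bernstein's inequality in Hilbert space. It follows from Pinelis's Bennett-type bound [14, Theorem 3.4] by the usual estimate $(1+u)\log(1+u)-u\ge u^2/(2+\frac23u)$ for $u\ge0$.

**Proposition 2.** *Let $\eta_1,\dots,\eta_n$ be i.i.d. centred random vectors in a separable Hilbert space, with $\|\eta_i\|\le b$ almost surely and $\mathbb E\|\eta_i\|^2\le w$. For every $\varepsilon>0$,*

$$
\mathbb P\left[\Big\|\frac1n\sum_{i=1}^n\eta_i\Big\|\ge\varepsilon\right]\le2\exp\left(-\frac{n\varepsilon^2}{2w+\frac23b\varepsilon}\right).
$$

All the randomness is handled by the following statement.

**Proposition 3.** *Assume (4) and $r+s\ge\frac12$. With probability at least $1-\frac23\delta$,*

$$
S_1:=\|V^{-1}(\hat g-g)\|\le\tfrac13M\lambda^r,\qquad
S_2:=\|V^{-1}(T-\hat T)\|_{\rm HS}\le\tfrac13\lambda^{\bar r}. \tag{6}
$$

*Moreover, the bound on $S_2$ implies*

$$
\|VW^{-1}\|=\|W^{-1}V\|\le\sqrt{3/2}. \tag{7}
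$$

*Proof.* Put $\ell=\log\frac6\delta$, so that $\ell>\log6>\frac{11}8$. Let $\xi=\xi(x,y)$ take values in a separable Hilbert space, with norm at most $\|V^{-1}K_x\|$. We have

$$
\|V^{-1}K_x\|\le\lambda^{-1/2},\qquad \mathbb E\|V^{-1}K_x\|^2=\mathcal N(\lambda)\le D_s^2\lambda^{-s}.
$$

So Proposition 2 applies to $\xi-\mathbb E\xi$ with $b=2\lambda^{-1/2}$ and $w=D_s^2\lambda^{-s}$.

Suppose that

$$
t+s\ge\tfrac12,\qquad n\ge16D_s^2\ell^2\lambda^{-2t-s}, \tag{8}
$$

and take $\varepsilon=\frac13\lambda^t$. Then $n\varepsilon^2\ge\frac{16}9\ell^2w$ and $\frac23b\varepsilon=\frac49\lambda^{t-1/2}\le\frac49w$. Hence the mean of $n$ independent copies of $\xi$ is within $\frac13\lambda^t$ of $\mathbb E\xi$, except with probability at most

$$
2e^{-8\ell^2/11}\le2e^{-\ell}=\delta/3 .
$$

By (4) and the identity $2r+|1-2r|_+=2\bar r$, condition (8) holds for $(n,t)=(m,r)$ and for $(n,t)=(\tilde m,\bar r)$. Use the first pair with the vector $\xi=(y/M)V^{-1}K_x$. Use the second with the operator $\xi=V^{-1}K_x\langle K_x,\cdot\rangle$, whose Hilbert–Schmidt norm is $\|V^{-1}K_x\|\,\|K_x\|\le\|V^{-1}K_x\|$. A union bound gives (6).

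Since $S_2\le\frac13\sqrt\lambda$, every $h\in\mathcal H$ satisfies

$$
\|Vh\|^2-\|Wh\|^2=\langle V^{-1}(T-\hat T)h,Vh\rangle\le\tfrac13\sqrt\lambda\,\|h\|\,\|Vh\|\le\tfrac13\|Vh\|^2 .
$$

Thus $\|Vh\|^2\le\frac32\|Wh\|^2$. This gives (7), as $W^{-1}V$ is the adjoint of $VW^{-1}$. ∎

*Proof of Theorem 1.* Assume (6), and put $f=(T+\lambda)^{-1}g=(T+\lambda)^{-1}T^{r+1/2}v$. From $\sigma^{r+1/2}/(\sigma+\lambda)\le\psi(\sigma)$ and (5) we get $\|f\|\le C_r\lambda^{r-\bar r}$. The identity

$$
\hat f^{\,\rm ls}_\lambda-f=W^{-2}\big[(\hat g-g)+(T-\hat T)f\big],
$$

together with (6) and (7), gives

$$
\|\hat f^{\,\rm ls}_\lambda-f\|_\rho\le\|VW^{-2}V\|\,\big(S_1+S_2\|f\|\big)\le\tfrac12(M+C_r)\lambda^r .
$$

For $r\le1$ we have $\lambda^{1-r}\sigma^r\le\sigma+\lambda$, so Proposition 1 yields

$$
\|f-f_{\mathcal H}\|_\rho=\|\lambda(T+\lambda)^{-1}T^rv\|\le C_r\lambda^r .
$$

Adding the two bounds proves the theorem. ∎

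## 5. Proof of Theorem 2

We keep the notation of Section 4. One further estimate is needed, and it is deterministic.

**Proposition 4.** *For every $r>0$ and $\lambda\in(0,1]$,*

$$
\big\|W\big(\psi(T)-\psi(\hat T)\big)\big\|_{\rm HS}\le2(1+r)\,\lambda^{r-\bar r}\,\big\|W^{-1}(T-\hat T)\big\|_{\rm HS}.
$$

*Proof.* Let $a,b\in[0,1]$, and let $\theta\in(0,1]$ be the ratio of the smaller to the larger of $a\vee\lambda$ and $b\vee\lambda$. Then

$$
|\psi(b)-\psi(a)|=\big(\psi(a)\vee\psi(b)\big)\big(1-\theta^{|r-1/2|}\big),\qquad
1-\theta\le\frac{|b-a|}{a\vee\lambda}\le\frac{2|b-a|}{a+\lambda}.
$$

By Bernoulli's inequality, $1-\theta^{|r-1/2|}\le1-\theta^{1+r}\le(1+r)(1-\theta)$. With (5), this gives

$$
(a+\lambda)^{1/2}\,|\psi(b)-\psi(a)|\le2(1+r)\lambda^{r-\bar r}\,(a+\lambda)^{-1/2}\,|b-a| . \tag{9}
$$

Choose orthonormal bases $(u_i)$ and $(e_j)$ of $\mathcal H$ with $\hat Tu_i=a_iu_i$ and $Te_j=b_je_j$. The two operators in the statement have entries

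$$
\begin{aligned}
\big\langle u_i,W(\psi(T)-\psi(\hat T))e_j\big\rangle&=(a_i+\lambda)^{1/2}\big(\psi(b_j)-\psi(a_i)\big)\langle u_i,e_j\rangle,\\
\big\langle u_i,W^{-1}(T-\hat T)e_j\big\rangle&=(a_i+\lambda)^{-1/2}(b_j-a_i)\langle u_i,e_j\rangle .
\end{aligned}
$$

Compare them by (9), square, and sum over $i$ and $j$. ∎

*Proof of Theorem 2.* Assume (6), and hence (7). We compare the estimator with

$$
f_\lambda=\psi(T)v,
$$

where $v$ is given by Proposition 1. By (5), $\|f_\lambda\|\le C_r\lambda^{r-\bar r}$.

Put $d=T^rv-T^{1/2}f_\lambda$. The functions $\sigma^r$ and $\sigma^{1/2}\psi(\sigma)$ agree for $\sigma\ge\lambda$, and both lie in $[0,\lambda^r]$ for $\sigma\le\lambda$. Therefore

$$
\|f_\lambda-f_{\mathcal H}\|_\rho=\|d\|\le C_r\lambda^r. \tag{10}
$$

Since $G_\lambda(\hat T)\hat T+R_\lambda(\hat T)$ is the identity,

$$
\hat f_\lambda-f_\lambda
=\underbrace{G_\lambda(\hat T)(\hat g-\hat Tf_\lambda)}_{h_1}
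-\underbrace{R_\lambda(\hat T)\psi(\hat T)v}_{h_2}
-\underbrace{R_\lambda(\hat T)\big(\psi(T)-\psi(\hat T)\big)v}_{h_3}.
$$

We bound each term using $\|h\|_\rho\le\|Vh\|\le\sqrt{3/2}\,\|Wh\|$ and the fact that $W$ commutes with functions of $\hat T$.

*First term.* From $g=T^{r+1/2}v$ we get

$$
\hat g-\hat Tf_\lambda=(\hat g-g)+T^{1/2}d+(T-\hat T)f_\lambda .
$$

By (2), $\|WG_\lambda(\hat T)W\|\le A$, so (7) gives $\|VG_\lambda(\hat T)V\|\le\frac32A$. Also $\|V^{-1}T^{1/2}\|\le1$. Hence, by (6) and (10),

$$
\|h_1\|_\rho\le\tfrac32A\big(S_1+\|d\|+S_2\|f_\lambda\|\big)\le A\big(\tfrac12M+2C_r\big)\lambda^r. \tag{11}
$$

*Second term.* The values $t=0$ and $t=r$ in (2) give $|R_\lambda(\sigma)|(\sigma\vee\lambda)^r\le B_r\lambda^r$. Since $(\sigma+\lambda)^{1/2}\psi(\sigma)\le\sqrt2\,(\sigma\vee\lambda)^r$,

$$
\|h_2\|_\rho\le\sqrt3\,B_rC_r\lambda^r. \tag{12}
$$

*Third term.* By (2), $\|R_\lambda(\hat T)\|\le B_r$. By (7), $\|W^{-1}(T-\hat T)\|_{\rm HS}\le\sqrt{3/2}\,S_2$. Proposition 4 and (6) then give

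$$
\|h_3\|_\rho\le\tfrac32\,B_r\cdot2(1+r)\lambda^{r-\bar r}S_2\,\|v\|\le(1+r)B_rC_r\lambda^r. \tag{13}
$$

Adding (10)–(13) and using $\sqrt3\le2$, we obtain $\|\hat f_\lambda-f_{\mathcal H}\|_\rho\le E'_r\lambda^r$. By Proposition 3 this holds with probability at least $1-\frac23\delta>1-\delta$. ∎

*Proof of Corollaries 1 and 2.* The condition $r+s\ge\frac12$ was used only to bound $S_1$, because $\bar r+s\ge\frac12$ always holds. Without it we still have

$$
\mathbb ES_1^2\le\frac{M^2\mathcal N(\lambda)}m\le\frac{M^2\lambda^{2r}}{16\ell^2},\qquad \ell=\log\tfrac6\delta .
$$

By Markov's inequality, $S_1\le\frac13(M/\sqrt\delta)\lambda^r$ except with probability at most $9\delta/(16\ell^2)\le\delta/3$. So Proposition 3 holds with $M/\sqrt\delta$ in place of $M$. The proofs of Theorems 1 and 2 use $M$ only through (6), and they apply unchanged. ∎
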